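# Optimal Entry Selection for Communication-Efficient Push-Sum over Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the entry-wise push-sum scheme of distributed reinforcement learning, in which each agent broadcasts one randomly selected entry of a $K$-dimensional vector per round, and asks how the selection probabilities should be chosen. It is shown that on every strongly connected graph the best fixed probabilities halve the expected weighted disagreement in $\Theta(KT)$ rounds. The constants are universal, and $T$ is of the order of the Cesàro mixing time of the graph. Uniform selection can need order $KT^2$ rounds, whereas a rule that uses no information about the graph needs $O(KT\log^2(2+T))$. As a by-product, every finite irreducible Markov chain can be made to mix within a constant multiple of its Cesàro mixing time merely by slowing it down.

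## 1 Introduction

Distributed learning algorithms alternate local updates with averaging over a communication network. When the links are one-directional, the standard averaging tool is push-sum [1, 2]. Its convergence under random communication has been studied in [3, 4], and schemes that exchange one random coordinate at a time appear in [5].

In multi-agent reinforcement learning, Lin et al. [6] combined entry-wise push-sum with the actor-critic method of [7]. In each round, agent $i$ selects entry $k$ of its critic parameter with probability $p^{ik}$ and broadcasts two scalars. The probabilities are left free in [6], subject to $p^{ik}>0$ and $\sum_kp^{ik}=1$.

This paper asks which probabilities are best. All entries use the same graph and compete for the same budget, so one expects $p^{ik}=1/K$. We show that this choice is optimal up to a constant on undirected graphs, but that on directed graphs it can be slower than the optimum by a factor of the order of the number of agents. We determine the optimum on every strongly connected graph up to universal constants and attain it by a polynomial-time construction, in which selected agents transmit certain entries *rarely*. We also give a rule that comes within logarithmic factors of this speed without knowing the graph. The bounds concern the random algorithm itself, not only its mean.

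Earlier work on tuning includes fastest mixing reversible chains [8, 9], the optimization of a push-sum rate bound over one common transmission intensity [10], and mixing design for broadcast gradient push [11]. The closest mechanism we know is that of Gerencsér and Hendrickx [12], who obtain a quadratic speedup on a directed cycle by adding edges between randomly placed hubs. Here the graph is arbitrary and no edge is added. It is also known that time averages of a non-reversible chain can converge long before the chain mixes [13, 14, 15]. To our knowledge, it has not been shown before that fixed holding probabilities always suffice to reach this faster time scale.

Section 2 describes the problem and examines uniform selection. Section 3 states the result for deterministic transmission of whole vectors. Section 4 treats random entry selection and contains the main proofs. Section 5 concludes, and one proof is deferred to the appendix.

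## 2 Problem Formulation

This section defines the communication scheme and the measure of its speed. Throughout, $C$ and $c$ denote positive universal constants, and $\|\cdot\|$ is the $\ell_1$ norm.

### 2.1 Entry-Wise Push-Sum

Consider $N\ge2$ agents on a strongly connected directed graph with out-degrees $d_j$. Let $B$ be the column stochastic matrix with $b(i,j)=(1+d_j)^{-1}$ if $i=j$ or $(j,i)$ is an edge, and $b(i,j)=0$ otherwise. Let $L=I-B$, and let $\nu$ be the probability vector with $B\nu=\nu$.

Each agent holds a vector with $K\ge2$ entries. In every round, independently, agent $j$ selects entry $k$ with probability $p^{jk}$. It splits that entry and the associated weight according to column $j$ of $B$, and keeps its other entries.

Fix an entry $k$ and write $p_j=p^{jk}$. Let $\xi_t^j\in\{0,1\}$ indicate that agent $j$ selects this entry in round $t$. Stacked over the agents, the critic step of [6] for this entry is
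$$
\omega_{t+1}=B_t(\omega_t+\beta_t\eta_t),\qquad y_{t+1}=B_ty_t,\qquad z^i_t=\omega^i_t/y^i_t,\qquad B_t=I-L\,\mathrm{diag}(\xi_t).\tag{1}
$$
Here $y_0=\mathbf 1$ and $\beta_t$ is the stepsize. The temporal-difference increment $\eta_t$ is independent of the selections in rounds $t,t+1,\ldots$

Let $\langle\omega\rangle=\mathbf 1^\top\omega/N$ and $\chi_t=\omega_t-\langle\omega_t\rangle y_t$. The *weighted disagreement* is $\|\chi_t\|=\sum_iy_t^i\,|z^i_t-\langle\omega_t\rangle|$. With $M_t=B_{t-1}\cdots B_0$, define
$$
\Delta(t)=\max_{u,v}\tfrac12\mathbb E\|M_t(e_u-e_v)\|,\qquad \tau(p)=\min\{t:\Delta(t)\le\tfrac12\}.
$$
Any zero-sum vector $\chi$ is a nonnegative combination of vectors $e_u-e_v$ with total coefficient $\|\chi\|/2$. Hence $\mathbb E\|M_t\chi\|\le\Delta(t)\|\chi\|$ and $\Delta(s+t)\le\Delta(s)\Delta(t)$. Since $\chi_{t+1}=B_t\big(\chi_t+\beta_t(\eta_t-\langle\eta_t\rangle y_t)\big)$, it follows that
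$$
\mathbb E\|\chi_t\|\le2^{-\lfloor t/\tau(p)\rfloor}\|\chi_0\|+2\sum_{s<t}2^{-\lfloor(t-s)/\tau(p)\rfloor}\beta_s\,\mathbb E\|\eta_s\|.\tag{2}
$$
Writing $p^k=(p^{jk})_j$, the problem is to choose $P=[p^{jk}]$ to minimize
$$
\tau(P)=\max_k\tau(p^k).
$$

Two more quantities are needed. Let $B(p)=I-L\,\mathrm{diag}(p)$, and define $\bar\tau(p)$ like $\tau(p)$ with $B(p)^t$ in place of $M_t$. Since $\mathbb EM_t=B(p)^t$, Jensen's inequality gives $\bar\tau(p)\le\tau(p)$. Finally, let $g_u$ be the unique zero-sum solution of $Lg_u=e_u-\nu$, and put
$$
T=\max_u\|g_u\|.
$$
This is the *discrepancy* of the Markov chain $B$. It is within universal constant factors of the forget time and of the Cesàro mixing time [13, 14], although we do not use this equivalence in the proofs. Since $\|L\|\le2$ and $\|e_u-\nu\|\ge1$ for some $u$, we have $T\ge1/2$.

### 2.2 A Motivating Example

On the directed cycle, $g_u(u+m)=(N-1-2m)/N$ for $0\le m<N$, so $T=\lfloor N^2/2\rfloor/N$. Under uniform selection, $B(p)$ has the eigenvalue $\lambda=1-(1-e^{2\pi\mathrm i/N})/(2K)$, and $|\lambda|^2\ge1-2\pi^2/(KN^2)$. The Dobrushin coefficient of $B(p)^t$ is at least $|\lambda|^t$. Bernoulli's inequality then gives
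$$
\tau(\mathbf 1/K)\ge KN^2/27.
$$

Now let agent 1 give probability $1/(64KN)$ to each odd entry, and let agent 2 do the same for each even entry. Each spreads its remaining probability equally over its other entries, and all other agents select uniformly.

Fix an entry and consider $16KN$ rounds. With probability at least $3/4$, the slow agent for that entry never sends it. Mass starting anywhere reaches that agent in mean time at most $2KN$, so the expected fraction that has not arrived is at most $1/8$. Any two columns of $M_{16KN}$ therefore have expected overlap at least $3/4-2/8$, and
$$
\tau(P)\le16KN.
$$

Under uniform selection, two packets of mass circle at the same speed and merge only by diffusion. A slow agent makes one wait for the other. The next result, together with Theorem 2 below, shows that this gain of order $T$ is the largest possible and that it requires one-directional links.

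**Proposition 1.** *On every strongly connected graph, $\tau(\mathbf 1/K)\le CKT^2$. If the graph is undirected, then $\tau(\mathbf 1/K)\le CKT$.*

The proof is given in the appendix.

One slow agent is not enough in general, because the time to reach any particular agent may be much larger than $T$. Too many slow agents delay everything. The next two sections show that a suitable compromise exists on every graph.

## 3 Optimal Self-Weights over Directed Graphs

In this section, every agent transmits its whole vector in every round. Agent $j$ splits only a fraction $p_j$ of what it holds and keeps the rest, so that $B_t=B(p)$ in (1). For an agent that gives equal shares to its out-neighbors, this self-weight is the only free parameter. In Markov chain terms, $B(p)$ is the chain $B$ slowed down by the factor $p_j$ at state $j$.

**Theorem 1.** *For every irreducible column stochastic matrix $B$ of size $N\ge2$,*
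$$
T/16\;\le\;\inf_{p\in(0,1]^N}\bar\tau(p)\;\le\;CT.
$$
*The upper bound holds for a vector $p$ for which also $y^i_t\ge\nu_i/68$ for all $i$ and $t$. For this $p$ and $\eta\equiv0$,*
$$
|z_t^i-\langle\omega_0\rangle|\le68\,\nu_i^{-1}\,2^{-\lfloor t/(CT)\rfloor}\,\|\chi_0\|.
$$

Slowing the chain changes its stationary vector, but the push-sum ratio corrects for this. The theorem will be deduced from the results of the next section, which return to two scalars per round and uncoordinated selections.

## 4 Optimal Entry Selection over Directed Graphs

This section gives two selection rules. The first uses the graph and keeps its probabilities fixed. The second uses only a common round counter.

For a real number $n>1$, put $\gamma=1-1/n$ and
$$
G_u=(I-\gamma B)^{-1}e_u,\qquad a_x=G_x(x),\qquad h_u(x)=\frac{G_u(x)}{a_x},\qquad h_\nu(x)=\sum_u\nu_uh_u(x)=\frac{n\nu_x}{a_x}.
$$
For a set $A$, write $h_u(A)=\sum_{x\in A}h_u(x)$, and similarly for $h_\nu$. As explained below, $1\le a_x\le n$ and $0\le h_u(x)\le1$.

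**Rule A.** Take $n=200T$.

1. Let $U=\{x:a_x>n/16\}$. If $\nu(U)\ge1/2$, use uniform selection and stop.
2. Mark each $x\notin U$ independently with probability $16a_x/n$. Let $A$ consist of the marked agents $x$ with $\sum_{j\ne x,\ j\text{ marked}}h_x(j)\le32$. Repeat this step afresh until $h_\nu(A)\ge3$.
3. Partition $A$ into $A_0$ and $A_1$ with $h_\nu(A_0),h_\nu(A_1)\ge1$. This can be done greedily because $h_\nu(x)\le1$.
4. Each $x\in A_l$ gives probability $a_x/(Kn)$ to every entry $k\equiv l\pmod2$, and divides the remainder equally among its other entries. Agents outside $A$ select uniformly.

**Theorem 2.** *Let the graph be strongly connected and let $K\ge2$. Every choice of fixed selection probabilities satisfies*
$$
\tau(P)\ge KT/16.
$$
*Rule A takes $O(N^3+NK)$ expected arithmetic operations, and every output $P$ of it satisfies*
$$
\tau(P)\le CKT.
$$

The same rate holds for the unweighted error of every agent.

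**Corollary 1.** *Under Rule A with $\eta\equiv0$, every entry satisfies*
$$
\mathbb E\max_i|z^i_t-\langle\omega_0\rangle|\le C'e^{-ct/(KT)}\|\chi_0\|,
$$
*where $c$ is universal and $C'$ depends only on the graph and $K$.*

**Rule B.** Divide time into epochs $m=1,2,\ldots$ Epoch $m$ has *level* $r$ if $2^r$ is the largest power of two dividing $m$, and it then lasts $2^rK$ rounds. At the start of each epoch, every agent independently chooses the probability vector it will use during that epoch. With probability $1/(r+1)$ it draws this vector uniformly from the probability simplex. Otherwise it takes $(1/K,\ldots,1/K)$.

A uniform draw from the simplex produces heavy-tailed waiting times, as in Bouchaud's trap model [16]. The epoch lengths follow the idea of universal restart sequences [17].

**Theorem 3.** *Let $0<\varepsilon\le1/2$ and $R=T\log(2+T)\log(1/\varepsilon)$. Under Rule B, on every strongly connected graph, every entry satisfies $\Delta(t)\le\varepsilon$ for all $t\ge CKR\log(2+R)$. In particular, $\Delta(t)\le1/2$ for $t\ge CKT\log^2(2+T)$.*

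The proofs rest on five lemmas. The first gives the lower bounds.

**Lemma 1.** *Let $K\ge1$, and let $p^1,\ldots,p^K$ be positive vectors with $\sum_kp^k\le\mathbf 1$. Then $\frac1K\sum_k\bar\tau(p^k)\ge KT/16$.*

*Proof:* Choose $u$ with $\|g_u\|=T$ and put $f_i=g_u(i)/\nu_i$, so that $\sum_i\nu_if_i=0$. Let $p$ be one of the vectors $p^k$. We may assume $\bar\tau(p)<\infty$.

The vector $w=\sum_{s\ge0}B(p)^s(e_u-\nu)$ satisfies $\|w\|\le4\bar\tau(p)$ and $L\,\mathrm{diag}(p)w=e_u-\nu$. Hence $p_iw_i=\nu_i(f_i-\kappa)$ for some scalar $\kappa$, and
$$
\sum_{i,j}\nu_i\nu_j\frac{|f_i-f_j|}{p_i+p_j}\le\sum_{i,j}\nu_i\nu_j\left(\frac{|f_i-\kappa|}{p_i}+\frac{|f_j-\kappa|}{p_j}\right)=2\|w\|\le8\bar\tau(p).
$$
Now average over $k$. By convexity, $\frac1K\sum_k(p^{ik}+p^{jk})^{-1}\ge K/2$. Moreover, $\sum_{i,j}\nu_i\nu_j|f_i-f_j|\ge\sum_i\nu_i|f_i|=T$. The claim follows. ∎

For the upper bounds, we separate where mass goes from when it moves. A *route* is a Markov chain $Y_0,Y_1,\ldots$ that steps from $j$ to $i$ with probability $b(i,j)$, independently of the selections. A *token* follows a route and takes its next step whenever the agent holding it sends the entry. Precisely, let
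$$
S_0=0,\qquad S_{m+1}=1+\min\{t\ge S_m:\xi_t^{Y_m}=1\}.
$$
The token is at $Y_m$ during $S_m\le t<S_{m+1}$. Given $\xi$, it is a Markov chain with transition matrices $B_t$. A token started at $u$ therefore has conditional law $M_te_u$ at time $t$.

Let $\zeta$ be an independent variable with $\mathbb P(\zeta\ge m)=\gamma^m$ for $m\ge0$. Call $Y_0,\ldots,Y_\zeta$ a *block*. For a block started at $u$, the expected number of visits to $x$ is $G_u(x)$, the probability of visiting $x$ is $h_u(x)$, and the endpoint has law $G_u/n$. Since $(I-\gamma B)^{-1}L=I-\frac1n(I-\gamma B)^{-1}B$ has operator norm at most 2,
$$
\|G_u-n\nu\|=\|(I-\gamma B)^{-1}Lg_u\|\le2T.\tag{3}
$$

**Lemma 2.** *Each attempt at step 2 of Rule A succeeds with probability at least $1/30$. For every entry, the resulting vector $p$ has $\min_jp_j\ge1/(Kn)$, and there is a set $F$ of agents such that:*

*(a) $\sum_jG_u(j)/p_j\le34Kn$ for all $u$;*

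*(b) $p_x\le\min\{1/2,\ 16a_x/(Kn)\}$ for all $x\in F$;*

*(c) a block started from $\nu$ visits $F$ with probability at least $1/33$.*

*Proof:* If the rule stops at step 1, all statements about $p$ hold with $F=U$.

Suppose it does not, and condition on $x$ being marked. The sum in step 2 has mean at most $\sum_jh_x(j)\,16a_j/n=16$, so $x\in A$ with conditional probability at least $1/2$. Thus
$$
\mathbb E\,h_\nu(A)\ge\sum_{x\notin U}\frac{n\nu_x}{a_x}\cdot\frac{16a_x}{n}\cdot\frac12\ge4.
$$
For any $F\subseteq A$ and $x\in F$, we have $h_x(F)\le33$. The strong Markov property at the first visit to $F$, together with the memorylessness of $\zeta$, gives
$$
h_u(F)\le33\,\mathbb P_u(\text{the block visits }F)\quad\text{for all }u.\tag{4}
$$
In particular, $h_\nu(A)\le33$ always. Therefore $\mathbb P(h_\nu(A)\ge3)\ge1/30$.

For an entry $k\equiv l\pmod 2$, take $F=A_l$. Then $p_x=a_x/(Kn)\in[1/(Kn),1/K]$ on $F$, and $p_j\ge1/K$ off $F$. This proves (b) and the lower bound on $p$. Also,
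$$
\sum_jG_u(j)/p_j\le Kn+Kn\,h_u(F)\le34Kn,
$$
which is (a). Averaging (4) over $u\sim\nu$ and using $h_\nu(F)\ge1$ gives (c). ∎

In the next two lemmas, $p_1,\ldots,p_N\in(0,1)$ may be independent random variables, drawn once before round 0. This covers both Rule A and a single epoch of Rule B.

Fix an integer horizon $W$, and define two conditional probabilities given $\xi$:

- $H_u(x)$ is the probability that a token started at $u$ is at $x$ at some time in $0,\ldots,W$.
- $q_s(x)$, for $0\le s<W$, is the probability that a token with law $Be_x$ at time $s+1$ avoids $x$ at all times $s+1,\ldots,W$.

Put $Q_x=\sum_{s<W}q_s(x)$. These quantities follow a token only until it reaches $x$. They are therefore functions of the selections of the other agents, and are independent of $(p_x,\xi^x)$.

The next lemma shows that a slow agent holds mass from both sources at the same time. The product bound in its proof is in the spirit of Bloomfield's lower bound for renewal sequences [18].

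**Lemma 3.** *For all $u$ and $v$,*
$$
1-\tfrac12\mathbb E\|M_W(e_u-e_v)\|\ge\sum_x\mathbb E\big[(1-p_x)^{Q_x}\min\{H_u(x),H_v(x)\}\big].
$$

*Proof:* Fix $x$ and $\xi$. Let $\alpha_s$ be the minimum, over $s\le s'\le W$, of the probability that a token at $x$ at time $s'$ is at $x$ at time $W$. Then $\alpha_W=1$, and $\alpha_s=\alpha_{s+1}$ if $\xi^x_s=0$.

If $\xi_s^x=1$, a token at $x$ at time $s$ is at $x$ again at some time in $s+1,\ldots,W$ with probability $1-q_s(x)$. In that case $\alpha_s\ge(1-q_s(x))\alpha_{s+1}$. Stopping a token at its first visit to $x$ now gives
$$
M_W(x,u)\ge H_u(x)\prod_{s<W}\big(1-\xi^x_sq_s(x)\big).
$$
The same bound holds for $v$, with the same product.

Given $p_x$ and the selections of the other agents, the product has mean $\prod_s(1-p_xq_s(x))$. This is at least $(1-p_x)^{Q_x}$, because $1-pq\ge(1-p)^q$ for $q\in[0,1]$. It remains to sum over $x$ and use
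$$
1-\tfrac12\|M_W(e_u-e_v)\|=\sum_x\min\{M_W(x,u),M_W(x,v)\}.\qquad∎
$$

Given the route and $p$, a token's waiting time at agent $j$ is geometric with mean $1/p_j$. Averaged over $p$, its truncation at $W$ has mean $c_j=\sum_{l=0}^{W-1}\mathbb E(1-p_j)^l$.

**Lemma 4.** *If $\sum_jG_x(j)c_j\le\Lambda$, then $\mathbb EQ_x\le(\Lambda+W)/a_x$.*

*Proof:* Let $\sigma\ge1$ be the first return step of a route started at $x$. Decomposing at $\sigma$ gives $a_x=1+a_x\mathbb E\gamma^\sigma$. Hence $\mathbb P(\sigma>\zeta)=1-\mathbb E\gamma^\sigma=1/a_x$. The same decomposition gives
$$
\mathbb E\sum_{m<\sigma}\gamma^mc_{Y_m}=\frac1{a_x}\sum_jG_x(j)c_j\le\frac\Lambda{a_x}.
$$

Let $\Theta$ be the time needed to reach $x$ by a token with initial law $Be_x$. It is distributed as the sum of the waiting times at $Y_1,\ldots,Y_{\sigma-1}$. By time invariance, $\mathbb Eq_s(x)=\mathbb P(\Theta>W-s-1)$, so $\mathbb EQ_x=\mathbb E\min\{\Theta,W\}$.

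On $\{\sigma>\zeta\}$, bound this minimum by $W$. On $\{\sigma\le\zeta\}$, bound it by the sum of the truncated waiting times. The two contributions are at most $W/a_x$ and $\Lambda/a_x$. ∎

**Lemma 5.** *Consider one epoch of Rule B, of level $r$ and length $W=2^rK$. If $2^r\ge128T$, then the product of its matrices satisfies*
$$
\Delta(W)\le1-\frac1{148(r+1)}.
$$

*Proof:* Put $\lambda=1/(r+1)$ and $n=2^r/16$, so that $n\ge8T$ and $W=16Kn$. A coordinate $\rho$ of a uniform point of the simplex satisfies $\mathbb E(1-\rho)^s=(K-1)/(K-1+s)$ for real $s\ge0$. Hence
$$
c_j\le(1-\lambda)K+\lambda\big(1+K\ln(1+2^r)\big)\le2K,\qquad \mathbb E(1-p_x)^s\ge\frac{\lambda K}{K+2s}.\tag{5}
$$
Lemma 4 thus applies with $\Lambda=2Kn$. Markov's inequality for the sum of the truncated waiting times gives $\mathbb P(S_m>W)\le2Km/W$.

Let $\tilde H_u(x)$ be the conditional probability, given $\xi$, that a block from $u$ visits $x$ at a step $m$ with $S_m\le W$. Then $\tilde H_u(x)\le\min\{H_u(x),h_u(x)\}$. By the strong Markov property, $a_x(h_u(x)-\tilde H_u(x))$ is the expected number of visits of the block to $x$, counted only when the first visit occurs after time $W$. Therefore
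$$
\frac1n\sum_xa_x\,\mathbb E\big[h_u(x)-\tilde H_u(x)\big]\le\frac1n\sum_m\gamma^m\,\mathbb P(S_m>W)\le\frac{2Kn}W=\frac18.
$$
Define $\mu_x=(a_x/n)\min\{\tilde H_u(x),\tilde H_v(x)\}$. By (3),
$$
\mathbb E\sum_x\mu_x\ge\frac1n\sum_x\min\{G_u(x),G_v(x)\}-\frac14\ge1-\frac{2T}n-\frac14\ge\frac12.
$$

Next put $V_x=a_x(K+2Q_x)/(Kn)$. Lemma 4 gives $\mathbb EV_x\le1+2(2+16)=37$. Since $\mu_x\le G_u(x)/n$, we obtain $\mathbb E\sum_x\mu_xV_x\le37$.

By Lemma 3, the independence of $p_x$ from $Q_x,H_u(x),H_v(x)$, the bound (5), and the Cauchy–Schwarz inequality,
$$
1-\tfrac12\mathbb E\|M_W(e_u-e_v)\|\ge\lambda\,\mathbb E\sum_x\frac{\mu_x}{V_x}\ge\lambda\,\frac{(\mathbb E\sum_x\mu_x)^2}{\mathbb E\sum_x\mu_xV_x}\ge\frac\lambda{148}.\qquad∎
$$

The main results can now be proved.

*Proof of Theorem 2:* The lower bound follows from Lemma 1 and $\bar\tau\le\tau$. Rule A needs two matrix inversions and, by Lemma 2, at most 30 attempts on average, each costing $O(N^2)$ operations.

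For the upper bound, fix an output of the rule, an entry, and agents $u,v$. Let $F$ be as in Lemma 2, and put $\Lambda=34Kn$ and $W=\lceil400\Lambda\rceil$.

We couple routes from $u$ and $v$, independently of $\xi$. Draw $Z\sim\nu$. By (3), a block from $u$ and a block from $v$ can be coupled with $Z$ so that each endpoint differs from $Z$ with probability at most $T/n$. Next draw a fresh route $\hat Y$ from $Z$ and a fresh block length $\hat\zeta$. A first block that ends at $Z$ is continued by $\hat Y$. Otherwise it is continued by an independent route. Each of the two resulting sequences is a route.

Suppose both first blocks end at $Z$ and $\hat Y_0,\ldots,\hat Y_{\hat\zeta}$ visits $F$. In that case, let $X$ be the first agent of $F$ that $\hat Y$ visits. By Lemma 2(c), $X$ is defined with probability at least $1/33-2T/n\ge1/50$.

By Lemma 2(a), each token completes its first block and the following $\hat\zeta$ steps in expected time at most $2\Lambda$. It therefore takes longer than $W$ with probability at most $1/200$. Let $\mathcal E$ be the event that $X$ is defined and both tokens have visited $X$ by time $W$. Then $\mathbb P(\mathcal E)\ge1/100$.

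For $x\in F$, Lemmas 2(b) and 4 give
$$
p_x\mathbb EQ_x\le\frac{16(\Lambda+W)}{Kn}\le C_0:=16\cdot34\cdot402.
$$
Since $X$ is independent of $\xi$, it follows that $\mathbb E[\mathbf 1_{\mathcal E}\,p_XQ_X]\le C_0$.

We also have $\min\{H_u(x),H_v(x)\}\ge\mathbb P(\mathcal E,\,X=x\mid\xi)$, and $1-p_x\ge e^{-2p_x}$ on $F$. Lemma 3 and Jensen's inequality yield
$$
1-\tfrac12\mathbb E\|M_W(e_u-e_v)\|\ge\mathbb E\big[\mathbf 1_{\mathcal E}e^{-2p_XQ_X}\big]\ge\mathbb P(\mathcal E)\,e^{-2C_0/\mathbb P(\mathcal E)}\ge c_0:=\frac{e^{-200C_0}}{100}.
$$
Thus $\Delta(W)\le1-c_0$. Submultiplicativity gives $\tau(p)\le\lceil1/c_0\rceil W\le CKT$. ∎

*Proof of Theorem 1:* The lower bound is Lemma 1 with $K=1$.

The proof of Theorem 2 used only that $B$ is irreducible and column stochastic. Apply it with $K=2$ and take $p=p^1$. Then $\bar\tau(p)\le\tau(p)\le CT$.

Averaging Lemma 2(a) over $u\sim\nu$ gives $\sum_j\nu_j/p_j\le68$. The stationary probability vector $\nu'$ of $B(p)$ is proportional to $(\nu_j/p_j)_j$, so $\nu'\ge\nu/68$. Since $y_0\ge\nu'$, we have $y_t\ge\nu'$ for all $t$. The last claim follows from $\chi_t^i=y_t^i(z^i_t-\langle\omega_0\rangle)$. ∎

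*Proof of Corollary 1:* Let $\rho=1/(200KT)$, so that $p_j\ge\rho$ for all $j$. Call a window of $\ell$ rounds *good* if the product of its matrices is positive. The matrices have positive diagonals, so a window is good if, for every ordered pair of agents, the agents along a fixed shortest path between them send the entry in order.

Hence a window fails to be good with probability at most $N^2\,\mathbb P(\mathrm{Bin}(\ell,\rho)<N-1)$. Fix $\ell$ so large that this is at most $e^{-\rho\ell/2}$. At the end of a good window, all weights are at least $N^{-\ell}$.

Both $\|\chi_t\|$ and $\max_i|z_t^i-\langle\omega_0\rangle|$ are nonincreasing, the latter because each new ratio is a convex combination of old ones. There are $\lfloor t/(2\ell)\rfloor$ disjoint windows between times $\lfloor t/2\rfloor$ and $t$. Splitting according to whether one of them is good,
$$
\mathbb E\max_i|z^i_t-\langle\omega_0\rangle|\le N^\ell\,\mathbb E\|\chi_{\lfloor t/2\rfloor}\|+e^{-(\rho\ell/2)\lfloor t/(2\ell)\rfloor}\|\chi_0\|.
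$$
Now apply (2) and Theorem 2. ∎

*Proof of Theorem 3:* Let $r$ be the smallest integer with $2^r\ge128T$. For $J>r$, the first $2^J-1$ epochs last $KJ2^{J-1}$ rounds in total, and $2^{J-1-r}$ of them have level $r$. The epochs are independent, and none increases the norm of a zero-sum vector. By Lemma 5,
$$
\Delta(t)\le\exp\left(-\frac{2^{J-1-r}}{148(r+1)}\right)\qquad\text{for }t\ge KJ2^{J-1}.
$$
Choose the smallest $J$ with $2^{J-1-r}\ge148(r+1)\ln(1/\varepsilon)$. Since $2^r<256T$, we have $2^J\le CR$, and the theorem follows. ∎

## 5 Conclusions

This paper has determined the best speed of entry-wise push-sum over all fixed selection probabilities. It is $\Theta(KT)$ on every strongly connected graph, and it can be approached within logarithmic factors without knowledge of the graph. Uniform selection loses at most a factor of order $T$, and the directed cycle shows that it can lose that much. The universal constant proved for Rule A is very large, while those for the cycle and for Rule B are moderate.

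The results concern the communication step. They bound the critic's weighted disagreement through (2) whenever the increments have bounded means, but they do not establish almost sure convergence of the unprojected actor-critic iteration. In particular, we have not used the deterministic lower bound on the weights stated in [6, Lemma 2]. That bound fails under random selection, since an agent may send one entry arbitrarily many times while receiving none of it. Slow agents can make small weights more frequent, which is also why the prefactor in Corollary 1 depends on the graph. The self-weights of Theorem 1 do not have this drawback.

Open questions include the optimal finite-time behavior of the unweighted error under random selection, and whether the logarithmic factors in Theorem 3 can be removed.

## 6 Appendix

*Proof of Proposition 1:* Let $p=\mathbf 1/K$, $\tau=\tau(p)$ and $\bar\tau=\bar\tau(p)$.

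(1) We first show that $\tau\le C\bar\tau$. Put $t_0=4\bar\tau$ and $s=t_0/K$. A token moves during the first $t$ rounds with probability at most $t/K$, so $\bar\tau\ge K/4$ and $s\ge1$.

The vector $B(p)^{t_0}e_u$ is the law of $Y_\alpha$, where $\alpha\sim\mathrm{Bin}(t_0,1/K)$ is independent of the route. Two such laws are within total variation distance $1/16$. We may therefore couple $(Y,\alpha)$ from $u$ and $(Y',\alpha')$ from $v$, independently of $\xi$, so that with probability at least $15/16$ we have $Y_{\alpha+m}=Y'_{\alpha'+m}$ for all $m\ge0$.

Let $n_t$ and $n'_t$ count the steps taken by the two tokens by time $t$. Each has law $\mathrm{Bin}(t,1/K)$, even conditionally on the routes and on $\alpha,\alpha'$. The process
$$
D_t=(n_t-\alpha)-(n'_t-\alpha')
$$
is a martingale with increments in $\{-1,0,1\}$. When the tokens are at different agents, the next increment has conditional variance $2K^{-1}(1-K^{-1})\ge1/K$.

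At time $t_1=20t_0$, each bracket in $D_{t_1}$ has mean $19s$ and variance at most $21s$. Thus $\mathbb E|D_{t_1}|\le10\sqrt s$, and Chebyshev's inequality gives $\mathbb P(n_{t_1}<\alpha)\le1/16$. So, outside an event of probability at most $1/8$, any zero of $D$ at or after time $t_1$ merges the tokens permanently.

Let $\ell=\lceil80\sqrt s\rceil$, and let $\theta$ be the first $t\ge t_1$ with $D_t=0$ or $|D_t|\ge\ell$. By optional stopping, the process stops with $|D_\theta|\ge\ell$ with probability at most $1/8$. Before $\theta$, the quantity $|D_t|(\ell-|D_t|)\in[0,\ell^2/4]$ decreases in conditional mean by the conditional variance of the increment. Hence
$$
\sum_{t\ge t_1}\mathbb P(t<\theta,\ \text{the tokens are apart at time }t)\le K\ell^2/4.
$$
Some $t\le t_1+2K\ell^2$ therefore has a summand at most $1/8$. At that time the tokens are apart with probability at most $3/8$.

Given $\xi$, the tokens form a coupling of $M_te_u$ and $M_te_v$, and $\|M_t(e_u-e_v)\|$ is nonincreasing in $t$. So $\tau\le t_1+2K\ell^2\le C\bar\tau$.

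(2) Let $b_m$ be the probability mass function of $\mathrm{Bin}(t,1/K)$. Then $B(p)^tL=\sum_m(b_m-b_{m-1})B^m$. By unimodality, its operator norm is at most $2\max_mb_m\le C\sqrt{K/t}$. Since $e_u-e_v=L(g_u-g_v)$, we obtain $\bar\tau\le CKT^2$.

(3) If the graph is undirected, then $B'=I-2L/K$ is an irreducible reversible chain, and its lazy version $(I+B')/2$ is $B(p)$. We use the theorem of Peres and Sousi [19, Theorem 1.1]. It states that the lazy version of such a chain is within total variation distance $1/4$ of stationarity after $Ct_H$ steps, where $t_H$ is the largest expected hitting time of a set of stationary mass at least $1/4$.

We have
$$
\sum_{m<t}(B')^m(e_u-\nu)=\tfrac K2\big(I-(B')^t\big)g_u,
$$
whose norm is at most $KT$. For $t=\lceil4KT\rceil$, the average law of the first $t$ positions is therefore within total variation distance $1/8$ of $\nu$. From any start, every set of mass at least $1/4$ is hit within $t$ steps with probability at least $1/8$. Thus $t_H\le8t$ and $\bar\tau\le CKT$.

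Combining parts (2) and (3) with part (1) proves the proposition. ∎
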